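\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Restriction}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[Sharp limits to identification in polynomial panel data models]{Sharp limits to identification in polynomial random coefficients panel data models when the regressor has limited variation}
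\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $T\ge2$ outcomes, each equal to an error plus a combination of monomials of a scalar regressor with time-invariant random coefficients. The vector of regressors has support $V^T$ for an interval $V$. This vector, the vector of coefficients, and the $T$ errors are independent, the first error has mean zero, and no error has a characteristic function that vanishes on an interval. Gaillac and Gautier treat polynomials of degree $T$ whose leading coefficient is moment determinate. We show that the degree can be raised to $2T-1$ and no further. For a degree $d$ between $T$ and $2T-1$ and $e=d+1-T$, the least number of coefficients that must be assumed determinate is $e$ if the regressor has a constant sign, $\lceil e/2\rceil$ if it changes sign and $V\ne\R$, and $\lfloor e/2\rfloor$ if $V=\R$. By skipping monomials, we construct models with $2T-2$ coefficients whose joint law is identified without any restriction on it, for every bounded $V$ with $0$ in its interior. For such $V$ this number is the maximum when $T\ge4$. The maximum is $2T-1$ when $T=2,3$.
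\end{abstract}

\maketitle

\section{Introduction}
In a cross section with bounded regressors, the law of a vector of random coefficients is not identified unless it is restricted, for example through its tails (see \cite{Belisle,Masten}). When the regressors include a variable and its square, even bounded coefficients are not identified (see Section 3.2 in \cite{GG}). Repeated observations help. Theorem 4 of Gaillac and Gautier \cite{GG} uses $T$ periods for a random polynomial of degree $T$ whose leading coefficient is determined by its moments. Their Remark 3 leaves other sets of exponents open, because these lead to generalized Vandermonde matrices. This raises two questions: how many coefficients can $T$ periods identify, and how many of them need a tail restriction?

We answer both when the regressor is exogenous and varies freely in an interval $V$ in each period, and the errors are independent and can be deconvolved (Restriction \ref{R} below). Whatever the exponents, the model can have at most $2T$ coefficients. If the regressor has a constant sign, any $T$ of them, and no more, can be left unrestricted (Theorem \ref{t:sign}). The picture changes when $0$ is interior to $V$. For ordinary polynomials, the number of tail restrictions is halved, and we compute it exactly (Theorem \ref{t:poly}). In degree $2T-1$, it is enough to restrict every fourth coefficient. With suitable exponents, $2T-2$ coefficients are identified with no tail restriction, however short $V$ is. For bounded $V$ and $T\ge4$, no choice of exponents does better (Theorem \ref{t:free}). The gain comes from the regressor values at which the generalized Vandermonde matrix is singular.

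Panels with at least as many periods as coefficients are studied in \cite{AB,GP}, where coefficients and regressors may be dependent. Besides \cite{GG}, the closest work with more coefficients than periods is that of Botosaru and Powell \cite{BP}. They show that the moments of a given order, assumed finite, are identified if and only if no nonzero homogeneous polynomial of that degree vanishes on all the row spaces of the design (see \cite{Cuesta,HH} for one period). The threshold $2T$ follows from such a criterion and a dimension count, which for ordinary polynomials goes back to Sylvester. Coefficients without tail restrictions call for a different condition: a certain real cone must be dense. This is a question about real ranks with respect to a curve (see \cite{BS}). Its answer is known for an ordinary polynomial of degree $d$ with $V=\R$ and no restricted coefficient, because the largest typical rank of real binary forms of degree $d$ is $d$ (see \cite{Blekherman,CR,CO}). To our knowledge, the remaining exact counts in Theorems \ref{t:poly} and \ref{t:free} are new.

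Section \ref{s:prel} sets up the model and reduces identification to the density condition. Sections \ref{s:sign}, \ref{s:poly}, and \ref{s:free} deal with regressors of constant sign, ordinary polynomials, and unrestricted coefficients. Auxiliary results and all proofs are in the appendix.

\section{Preliminaries}\label{s:prel}
We write $\N_0$ for the nonnegative integers, $[T]=\{1,\dots,T\}$, and $|A|$ for the cardinality of a set $A$. The law, support, and characteristic function of a random vector $\boldsymbol{Z}$ are $\PP_{\boldsymbol{Z}}$, $\mathbb{S}_{\boldsymbol{Z}}$, and $\varphi_{\boldsymbol{Z}}$. A law on $\R^p$ is \emph{determinate} if its moments are finite and no other nonnegative measure on $\R^p$ has the same moments. Throughout, $T\ge2$ and $V\subseteq\R$ is a closed interval with nonempty interior.

Let $D\subset\N_0$ be a finite set which contains $0$. The model is
\begin{equation}\label{model}
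Y_t=\sum_{j\in D}\gamma_jX_t^j+\epsilon_t,\qquad t\in[T].
\end{equation}
The vectors $\bY=(Y_t)_{t\in[T]}$ and $\bX=(X_t)_{t\in[T]}$ are observed, while $\bG=(\gamma_j)_{j\in D}$ and $\be=(\epsilon_t)_{t\in[T]}$ are not. A subset $H\subseteq D$ indexes the coefficients that are left unrestricted.

\begin{assumption}\label{R} $\mathcal{R}(V,H)$ consists of the following conditions:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\mathbb{S}_{\bX}=V^T$;
\item $\bX,\bG,\epsilon_1,\dots,\epsilon_T$ are independent, $\E[\epsilon_1]=0$, and no $\varphi_{\epsilon_t}$ vanishes on a nonempty open interval;
\item $\PP_{\gamma_j}$ is determinate for all $j\in D\setminus H$.
\end{enumerate}
\end{assumption}

The coefficients can be arbitrarily dependent, and the laws of the errors are unknown. We say that $\PP_{\bG,\be}$ is \emph{identified} if two laws which satisfy (ii) and (iii), and give the same law of $\bY$ given $\bX=\bx$ for all $\bx\in\mathbb{S}_{\bX}$, are equal.

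Theorem 4 in \cite{GG} concerns $D=\{0,\dots,T\}$ and $H=D\setminus\{T\}$. Its other assumptions differ from ours. It takes $\PP_{\epsilon_1}$ determinate, where we restrict the zeros of each $\varphi_{\epsilon_t}$. It asks for stayers and restricts the marginal supports of $\bX$, where we restrict the joint support. Our positive results only use $\mathbb{S}_{\bX}\supseteq V^T$. Our negative results only use $\mathbb{S}_{\bX}\subseteq V^T$, so they also apply to discrete regressors.

For $\bs,\bx\in\R^T$ and a finite set $H\subset\N_0$, define
$$m_j(\bs,\bx)=\sum_{t}s_tx_t^j,\qquad \Phi_H=(m_j)_{j\in H},\qquad C(H)=\Phi_H(\R^T\times V^T)\subseteq\R^H.$$
By independence,
\begin{equation}\label{cf}
\E\left[e^{i\bs^{\top}\bY}\,\middle|\,\bX=\bx\right]=\varphi_{\bG}\left(\Phi_D(\bs,\bx)\right)\prod_{t=1}^T\varphi_{\epsilon_t}(s_t).
\end{equation}
Once the errors are removed, the data therefore give $\varphi_{\bG}$ on the cone $C(D)$.

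\begin{definition}
Given $T$ and $V$, the set $H$ is filled if $C(H)$ is dense in $\R^H$.
\end{definition}

The empty set is filled, and so is every subset of a filled set.

\begin{proposition}\label{p:crit}
$\PP_{\bG,\be}$ in \eqref{model} is identified under $\mathcal{R}(V,H)$ if and only if $|D|\le2T$ and $H$ is filled. Otherwise, two mutually singular laws of $\bG$ are observationally equivalent for every law of the errors. Under both, all moments of $\bG$ are finite and $\gamma_j$ is bounded for $j\notin H$.
\end{proposition}

The sufficiency part builds on the partial Fourier transform of Section 3.3 in \cite{GG}. The rest of the paper determines how large a filled set can be.

\section{Regressors of constant sign}\label{s:sign}
When the regressor is a price or a quantity, the question in Remark 3 of \cite{GG} has an answer which does not depend on the exponents.

\begin{theorem}\label{t:sign}
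If $|D|\le 2T$ and $|H|\le T$, then $\PP_{\bG,\be}$ in \eqref{model} is identified under $\mathcal{R}(V,H)$. The first condition is necessary for every $V$. The second is necessary if $0$ is not interior to $V$.
\end{theorem}

Each period thus accounts for one unrestricted coefficient and one determinate coefficient.

\begin{remark}\label{r:count}
Countable supports can suffice. If $|H|=T$ and $|D|\le2T$, identification still holds when (i) in Restriction \ref{R} is replaced by the following: $\mathbb{S}_{\bX}$ contains a point with equal coordinates and a product $\prod_tV_t$, where $V_t$ accumulates at $x_t^0$ and $0<x_1^0<\dots<x_T^0$.
\end{remark}

\section{Ordinary polynomials}\label{s:poly}
In this section $D=\{0,\dots,d\}$. By Theorem \ref{t:sign}, no coefficient needs a restriction if $d<T$, and identification fails even for bounded coefficients if $d\ge2T$. The next example shows why a change of sign helps in between.

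\begin{example}\label{ex}
Take $T=2$, $\gamma_1=0$, $d=3$, and no errors, so that $Y_t=\gamma_0+\gamma_2X_t^2+\gamma_3X_t^3$. Fix $a,b\in\R$ and let $X_1=\rho$ and $X_2=-\rho+a\rho^2$. As $\rho\to0$,
$$\frac{Y_1-Y_2}{2\rho^3}+bY_1\longrightarrow\gamma_3+a\gamma_2+b\gamma_0.$$
By the Cram\'er--Wold theorem, two periods and regressors close to $0$ identify the joint law of three unrestricted coefficients.
\end{example}

Copies of this design can be placed at widely separated scales, where they do not interfere with one another. For ordinary polynomials, this is the best that can be done.

\begin{theorem}\label{t:poly}
Let $D=\{0,\dots,d\}$ with $T\le d\le2T-1$, and let $e=d+1-T$. The minimum of $|D\setminus H|$ over the sets $H$ such that $\PP_{\bG,\be}$ in \eqref{model} is identified under $\mathcal{R}(V,H)$ equals
\begin{enumerate}[\textup{(}a\textup{)}]
\item $e$ if $0$ is not interior to $V$;
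\item $\lceil e/2\rceil$ if $0$ is interior to $V$ and $V\ne\R$;
\item $\lfloor e/2\rfloor$ if $V=\R$.
\end{enumerate}
With $R=D\cap\{2T-d+4i:\ i\in\N_0\}$, the minimum is attained by $D\setminus H=R$ in case \textup{(b)} and by $D\setminus H=R\setminus\{d\}$ in case \textup{(c)}.
\end{theorem}

For $d=T$ we have $R=\{T\}$, which is the coefficient restricted in \cite{GG}. Under (i) and (ii) in Restriction \ref{R}, that restriction can be dropped if and only if $V=\R$. For $d=2T-1$ we have $R=D\cap\{1,5,9,\dots\}$.

\begin{remark}\label{r:comb}
These counts concern restrictions on individual coefficients. Restrictions on linear combinations behave differently. Let $|D|\le2T$ and $\bxi=\Phi_D(\bs,\bx)\ne\boldsymbol{0}$, where the $s_t$ are nonzero and the $x_t$ are distinct nonzero interior points of $V$ with the same sign. Identification holds when (iii) in Restriction \ref{R} is replaced by determinacy of the law of $\bxi^{\top}\bG$ alone.
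\end{remark}

\section{Without restrictions on the coefficients}\label{s:free}
We now take $H=D$. Let $N(T,V)$ be the largest $|D|$ such that $\PP_{\bG,\be}$ in \eqref{model} is identified under $\mathcal{R}(V,D)$. By Theorem \ref{t:sign}, $N(T,V)=T$ when $0$ is not interior to $V$. By Theorem \ref{t:poly}, consecutive exponents give only $T$ coefficients whenever $V\ne\R$. Sparse exponents give almost twice as many. Define $\theta(0)=0$ and, for $i\ge1$,
\begin{equation}\label{theta}
\theta(i)=\begin{cases}100^i+1&\text{if } i\equiv1\text{ or }2 \pmod 4,\\ 100^i&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{t:free}
Let $V$ be bounded with $0$ in its interior. Then
$$N(T,V)=\begin{cases}2T-1&\text{if }T=2,3,\\ 2T-2&\text{if }T\ge4.\end{cases}$$
The maximum is attained by $D=\{0,2,3\}$ if $T=2$, by $D=\{0,1,3,5,6\}$ if $T=3$, and by $D=\{\theta(0),\dots,\theta(2T-3)\}$ if $T\ge4$. For every $V$, bounded or not, $N(T,V)\le2T-1$.
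\end{theorem}

Unbounded regressors can therefore add at most one coefficient. We do not determine when they do.

The construction finds $(\bs,\bx)$ such that $m_j(\bs,\bx)=0$ for the first $2T-3$ exponents in \eqref{theta}, and then shrinks a neighborhood of $\bx$ to the origin as in Example \ref{ex}. The sequence $j\mapsto m_j(\bs,\bx)$ is a linear recurrence of order $T$. It is known that such a sequence has at most $2T-3$ zeros when its roots are real with distinct moduli (see \cite{Hagedorn}, and \cite{Smiley} for $T=3$). This does not give the upper bound in Theorem \ref{t:free}. Identification can also come from limits of designs in which the regressors merge, become opposite, or separate into several scales, and this is what happens for $T=2,3$.

\begin{remark}\label{r:degree}
Large degrees are not needed for a substantial gain. If $T=3k$ and $0$ is interior to $V$, identification holds under $\mathcal{R}(V,D)$ for $D=\bigcup_{i=0}^{k-1}(7i+\{0,1,3,5,6\})$. This model has $5T/3$ unrestricted coefficients and degree less than $7T/3$.
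\end{remark}

Like those in \cite{GP}, these identification arguments use nearly singular designs. We make no claim about rates of estimation.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\section*{Appendix}
\noindent{\bf Notations.} We use $m_j$ and $\Phi_H$ for pairs $(\bs,\bx)\in\R^k\times\R^k$ of any length $k$. A pair is \emph{generic} if the $s_t$ are nonzero and the $|x_t|$ are nonzero and distinct. Generic pairs are dense. Hence, if $H$ is filled, every nonempty open subset of $\R^H$ contains the image of a generic pair in $\R^T\times V^T$. A pair is \emph{regular} for $H$ if the differential of $\Phi_H$ at that pair is onto. A set $H$ is \emph{alternating} if its consecutive elements have opposite parities. An \emph{$H$-polynomial} is a nonzero real polynomial whose exponents belong to $H$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

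\subsection{Complements}
\subsubsection{Counting zeros}
We use Descartes' rule of signs and its extension to exponential polynomials (see Part V, Chapter 1 in \cite{PS}), which reads as follows.
\begin{itemize}
\item[(E)] Let $f(z)=\sum_lP_l(z)a_l^z$, where $0<a_1<a_2<\cdots$ and the $P_l$ are nonzero real polynomials. Call $\sum_l(1+\deg P_l)$ the order of $f$. The number of real zeros of $f$, counted with multiplicity, is less than the order. If the $P_l$ are constants, it is at most the number of sign changes in $(P_1,P_2,\dots)$.
\end{itemize}

\begin{lemma}\label{l:desc}
Roots are counted with multiplicity.
\begin{enumerate}[\textup{(}i\textup{)}]
\item An $H$-polynomial has at most $|H|-1$ positive roots and at most $|H|-1$ negative roots. If $H$ is alternating, it has at most $|H|-1$ nonzero real roots in total.
\item A pair with nonzero $s_t$ is regular for $H$ if and only if no $H$-polynomial vanishes together with its derivative at every $x_t$. This holds if $|H|\le2k$ and $k$ of the $x_t$ are distinct, nonzero, and of the same sign.
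\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is Descartes' rule. For the second, add up the sign changes in the coefficients of $q(Z)$ and $q(-Z)$. Two successive nonzero terms contribute $1$ if their exponents have opposite parities. Otherwise they contribute at most $2$, and an element of $H$ lies between their exponents. The total is at most $|H|-1$.

For (ii), the partial derivatives of $\sum_jq_jm_j$ in $s_t$ and $x_t$ are $q(x_t)$ and $s_tq'(x_t)$, where $q=\sum_jq_jZ^j$. The last statement then follows from (i).
\end{proof}

\begin{lemma}\label{l:zeros}
Let $g(j)=\sum_yP_y(j)y^j$ for $j\in\N_0$. Here $y$ runs over a nonempty finite set of nonzero reals, called the roots of $g$, the $P_y$ are nonzero real polynomials, and $\sum_y(1+\deg P_y)\le k$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If the roots have the same sign, $g$ has at most $k-1$ zeros.
\item $g$ cannot vanish on an alternating set with $k$ elements.
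\item If $g$ vanishes at all $j$ of one parity, it has at most $k/2-1$ zeros of the other parity.
\item Suppose that $k\ge2$ and that $g$ vanishes identically on neither parity. Suppose also that, for some $b$, the roots of one sign satisfy $|y|\le b$ and those of the other sign satisfy $|y|\ge b$. Then $g$ has at most $2k-3$ zeros.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_{\pm}(z)=\sum_{\pm y>0}P_y(z)|y|^z$. Then $g=f_++f_-$ on even integers and $g=f_+-f_-$ on odd integers. Statement (i) follows from (E). In (iii), (E) gives $f_+=f_-$ or $f_+=-f_-$. So $f_+$ has order at most $k/2$, and $g=2f_+$ on the other parity.

For (ii), we can shorten the alternating set $J$ and assume $|J|=\sum_y(1+\deg P_y)$. If $g=0$ on $J$, the square matrix $(j^ly^j)$, indexed by $j\in J$ and by $(y,l)$ with $0\le l\le\deg P_y$, is singular. A null vector of its transpose is a $J$-polynomial $q$ such that $(Z\,d/dZ)^lq$ vanishes at $y$ for all these $(y,l)$. Then $q$ has $|J|$ nonzero real roots, which contradicts Lemma \ref{l:desc}.

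For (iv), each of $f_++f_-$ and $f_+-f_-$ has at most $k-1$ real zeros. Suppose that $g$ has $2k-2$ zeros. Then both functions have order $k$ and exactly $k-1$ real zeros counted with multiplicity. By (i), neither $f_+$ nor $f_-$ is zero. They have no base $|y|$ in common, because this would lower the order of their sum. Hence one of them dominates at $+\infty$ and the other at $-\infty$, and $f_+^2-f_-^2$ has opposite signs at the two ends of the line. But it has an even number, $2k-2$, of real zeros counted with multiplicity.
\end{proof}

\subsubsection{Limits of designs}\label{ss:limits}
The following decomposition is a version of the Newton polygon method. Fix a finite set $H$ and a sequence of generic pairs of length $T$. We omit the index of the sequence and pass to subsequences as needed.

Relabel so that $|x_1|<\dots<|x_T|$. We can assume that the signs of the $x_t$ are fixed and that the ratios $|x_t/x_{t+1}|$ converge. Cut $[T]$ wherever the limit is $0$. This gives \emph{clusters} $K_1<\dots<K_r$, of sizes $k_1,\dots,k_r$. Define
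$$\rho_i=\max_{t\in K_i}|x_t|,\qquad W_i=\max_{0\le j<k_i}\Big|\sum_{t\in K_i}s_t(x_t/\rho_i)^j\Big|,\qquad M_j=\max_{i\in[r]}W_i\rho_i^j.$$
We have $\rho_i/\rho_{i+1}\to0$, and $W_i>0$ because Vandermonde matrices are invertible.

The sequence $j\mapsto W_i^{-1}\sum_{t\in K_i}s_t(x_t/\rho_i)^j$ satisfies the linear recurrence with characteristic polynomial $\prod_{t\in K_i}(Z-x_t/\rho_i)$. The roots of this polynomial converge to nonzero reals, and the first $k_i$ terms have maximum modulus $1$. Along a subsequence, every term therefore converges. The limit $g_i$ has the form in Lemma \ref{l:zeros} with $k=k_i$, and its roots are among the limits of $x_t/\rho_i$ for $t\in K_i$. Thus
\begin{equation}\label{expand}
m_j=\sum_{i=1}^rW_i\rho_i^j\,\big(g_i(j)+o(1)\big),\qquad\text{and in particular}\quad m_j=O(M_j).
\end{equation}

We can also assume that $m_j/M_j$ and $W_i\rho_i^j/M_j$ converge for all $j\in H$ and $i\in[r]$. Let $I_j$ be the nonempty set of $i$ for which the second limit is positive. We call $j\in H$ \emph{small} if $m_j/M_j\to0$, and a \emph{tie} if $|I_j|\ge2$.

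\begin{lemma}\label{l:scales}
In this setting, the following statements hold.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $j$ is small and $I_j=\{i\}$, then $g_i(j)=0$.
\item If $j<j'$, then $\max I_j\le\min I_{j'}$. There are at most $r-1$ ties. If there are $r-1$, their sets $I_j$ are $\{1,2\},\dots,\{r-1,r\}$.
\item If the $x_t$ have the same sign, at most $T-1$ exponents are small. Whatever the signs, an alternating set of small exponents has at most $T-1$ elements.
\item If the $n$-th pair satisfies $|m_j|\asymp n^{-j^2}$ for $j\in H$, and $|H|\ge2$, then every exponent outside some set of two consecutive elements of $H$ is small.
\item If the $n$-th pair satisfies $|m_j|\asymp n^{j}$ for $j\in H$, and all $|x_t|\le1$, then every exponent other than $\max H$ is small.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Divide \eqref{expand} by $M_j$.

(ii) If $i\in I_j$ and $i'<i$, then $W_{i'}\rho_{i'}^{j'}/(W_i\rho_i^{j'})=O((\rho_{i'}/\rho_i)^{j'-j})\to0$, so $i'\notin I_{j'}$. The intervals $[\min I_j,\max I_j]\subseteq[1,r]$ attached to the ties thus have disjoint interiors. Each has length at least $1$.

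(iii) If the signs agree, (i) and Lemma \ref{l:zeros}(i) show that at most $k_i-1$ small exponents have $I_j=\{i\}$. With the ties, this makes at most
\begin{equation}\label{count}
(r-1)+\sum_{i=1}^r(k_i-1)=T-1
\end{equation}
small exponents. Now let $J$ be an alternating set of small exponents. By (ii), $\{j\in J:\ I_j=\{i\}\}$ consists of consecutive elements of $J$, so it is alternating. By Lemma \ref{l:zeros}(ii), it has at most $k_i-1$ elements, and \eqref{count} applies again.

(iv) Let $j_1<j_2<j_3$ belong to $H$ and write $j_2=\tau j_1+(1-\tau)j_3$. If neither $j_1$ nor $j_3$ is small, then
$$M_{j_2}\le M_{j_1}^{\tau}M_{j_3}^{1-\tau}=O\big(n^{-\tau j_1^2-(1-\tau)j_3^2}\big)=o\big(n^{-j_2^2}\big).$$
This contradicts $m_{j_2}=O(M_{j_2})$.

(v) Let $j<h=\max H$. Since $\rho_i\le1$, we have $M_h\le M_j$. Moreover, $m_j=o(m_h)$ and $m_h=O(M_h)$.
\end{proof}

\subsubsection{Designs close to the origin}
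We say that a nonempty set $H$ is \emph{$k$-local} if, for every $\bxi\in\R^H$, there is a sequence of pairs in $\R^k\times(\R\setminus\{0\})^k$ along which
$$\bx\to\boldsymbol{0},\qquad\Phi_H(\bs,\bx)\to\bxi,\qquad m_j(\bs,\bx)\to0\quad\text{for all }j>\max H.$$
By a diagonal argument, it is enough to check this for a dense set of $\bxi$. A $T$-local set is filled whenever $0$ is interior to $V$.

\begin{lemma}\label{l:local}
Local sets have the following properties.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $H$ is $k$-local and $c\in\N_0$, then $c+H$ is $k$-local.
\item If $H_1$ is $k_1$-local, $H_2$ is $k_2$-local, and $\max H_1<\min H_2$, then $H_1\cup H_2$ is $(k_1+k_2)$-local.
\item If a pair of length $k$ is regular for $H$ and satisfies $m_j=0$ for all $j\in H\setminus\{\max H\}$, then $H$ is $k$-local.
\item The set $\{0\}$ is $1$-local, $\{0,2,3\}$ is $2$-local, and $\{0,1,3,5,6\}$ is $3$-local.
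\end{enumerate}
\end{lemma}
\begin{proof}
(i) Replace $s_t$ by $s_tx_t^{-c}$.

(ii) Let $(\bxi_1,\bxi_2)\in\R^{H_1}\times\R^{H_2}$, and let $(\bs^n,\bx^n)$ be a sequence for $H_2$ and $\bxi_2$. For each $n$, apply the definition to $H_1$ and $\bxi_1-\Phi_{H_1}(\bs^n,\bx^n)$. It gives a pair of length $k_1$ which approximates this vector within $1/n$, with $|x_t|\le1/n$ and with $|m_j|\le1/n$ for $\max H_1<j\le n$. Concatenate the two pairs.

(iii) Let $h=\max H$ and let $\boldsymbol{e}_h$ be the corresponding unit vector. By the submersion theorem, the image under $\Phi_H$ of a bounded neighborhood $\mathcal{N}$ of the pair contains a neighborhood of $c\boldsymbol{e}_h$ for some $c\ne0$. Take $\bxi$ with $\xi_h\ne0$. For all small $\rho>0$, there is $(\bs^\rho,\bx^\rho)\in\mathcal{N}$ such that
$$m_j(\bs^\rho,\bx^\rho)=c\rho^{h-j}\xi_j/\xi_h,\qquad j\in H.$$
The pair $(\xi_hc^{-1}\rho^{-h}\bs^\rho,\rho\bx^\rho)$ satisfies $m_j=\xi_j$ for $j\in H$ and $m_j=O(\rho)$ for $j>h$. By continuity, any coordinate of $\rho\bx^\rho$ equal to $0$ can be replaced by a sufficiently small nonzero number.

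(iv) The case of $\{0\}$ is clear. For the other two, we use (iii) and Lemma \ref{l:desc}(ii). For $\{0,2,3\}$, take $\bs=\bx=(1,-1)$. Then $m_0=m_2=0$, and a nonzero polynomial of degree at most $3$ cannot have two double roots. For $\{0,1,3,5,6\}$, take $\bs=(1,-2,1)$ and $\bx=(-1,0,1)$. Then $m_0=m_1=m_3=m_5=0$. A polynomial of degree at most $6$ with double roots at $-1$, $0$, and $1$ is a multiple of $Z^6-2Z^4+Z^2$, so it is not an $H$-polynomial.
\end{proof}

\begin{lemma}\label{l:theta}
For all $T\ge2$, the set $H=\{\theta(0),\dots,\theta(2T-3)\}$ is $T$-local.
\end{lemma}
\begin{proof}
Let $k=T-1$, $u_i=\theta(2i-1)$, and $v_i=\theta(2i)$. The elements of $H$ are
$$0=v_0<u_1<v_1<\dots<u_{k-1}<v_{k-1}<u_k.$$
Both $u_i$ and $v_i$ have the parity of $i$, and $99\le\theta(i+1)/\theta(i)\le101$ for $i\ge1$. We construct $f(j)=\sum_{t=1}^kc_ta_t^j$, with nonzero $c_t$ and distinct positive $a_t$, such that
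\begin{equation}\label{interp}
f(j)=(-1)^j\qquad\text{for all }j\in H\setminus\{u_k\}.
\end{equation}
This suffices. Indeed, the pair $\bs=(c_1,\dots,c_k,-1)$, $\bx=(a_1,\dots,a_k,-1)$ then has $m_j=0$ on $H\setminus\{u_k\}$. It is regular by Lemma \ref{l:desc}(ii) because $|H|=2k$, so Lemma \ref{l:local}(iii) applies.

Take $a_t=\exp(-\lambda_t/u_t)$, where $\lambda_k=1$ and $\boldsymbol{\lambda}=(\lambda_1,\dots,\lambda_{k-1})\in[1,7]^{k-1}$. These numbers are distinct.

\emph{The conditions at the $v_i$.} The equations $f(v_i)=(-1)^i$ for $0\le i<k$ are linear in $\boldsymbol{c}$. Write their matrix as $U+E$, where $U_{it}=1$ if $t>i$ and $U_{it}=0$ otherwise. We have
$$|E_{it}|\le7\cdot99^{-2(t-i)+1}\quad\text{if }t>i,\qquad |E_{it}|\le\exp\big(-99^{2(i-t)+1}\big)\quad\text{if }t\le i.$$
In the operator norm on $\ell_\infty$, this gives $\|E\|\le0.071$, while $\|U^{-1}\|\le2$. The system with matrix $U$ has the solution $c_t^0=2(-1)^{t-1}$ for $t<k$ and $c_k^0=(-1)^{k-1}$. The full system therefore has a unique solution, which is continuous in $\boldsymbol{\lambda}$ and satisfies $|\boldsymbol{c}-\boldsymbol{c}^0|_\infty\le2\cdot0.142/(1-0.142)<1/3$. Hence
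\begin{equation}\label{cbound}
2/3\le(-1)^{t-1}c_t\le7/3,\qquad t\in[k].
\end{equation}

\emph{The conditions at the $u_i$.} For $1\le i<k$, let $\Delta_{it}=a_t^{u_i}-a_t^{v_i}>0$ and
$$G_i(\boldsymbol{\lambda})=(-1)^{i-1}\big(f(u_i)-f(v_i)\big)=(-1)^{i-1}\sum_{t=1}^kc_t\Delta_{it}.$$
We have $\Delta_{it}\le\exp(-99^{2(i-t)})$ for $t<i$ and $\Delta_{it}\le|E_{it}|$ for $t>i$. Thus the sum of the $\Delta_{it}$ over $t\notin\{i,i+1\}$ is less than $10^{-5}$. Also,
$$0.071\ge\Delta_{i,i+1}\ge a_{i+1}^{v_i}\,\frac{v_i-u_i}{u_{i+1}}\ge0.929\cdot\frac{98}{99}\cdot\frac1{101}>0.009.$$
Finally, $\Delta_{ii}\ge \exp(-1)-\exp(-99)>0.36$ if $\lambda_i=1$, and $\Delta_{ii}\le \exp(-7)<0.001$ if $\lambda_i=7$. With \eqref{cbound}, we obtain
\begin{align*}
G_i(\boldsymbol{\lambda})&\ge\tfrac23\cdot0.36-\tfrac73\,(0.071+10^{-5})>0&&\text{if }\lambda_i=1,\\
G_i(\boldsymbol{\lambda})&\le\tfrac73\,(0.001+10^{-5})-\tfrac23\cdot0.009<0&&\text{if }\lambda_i=7.
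\end{align*}
The Poincar\'e--Miranda theorem (see \cite{Kulpa}) states that a continuous map from a cube in $\R^{k-1}$ to $\R^{k-1}$ has a zero if, for each $i$, its $i$-th coordinate has opposite signs on the two faces orthogonal to the $i$-th axis. At a common zero of the $G_i$, \eqref{interp} holds. This step is void if $k=1$.
\end{proof}

\subsubsection{Continuation in the determinate coordinates}
\begin{lemma}\label{l:cont}
Let $\PP$ and $\PP^*$ be two laws of $\bG=(\bG',\bG'')$, under which each coordinate of $\bG''$ has a determinate law. Let $F(\bu,\bv)$ be the difference of their characteristic functions. Let $O$ be a nonempty set, stable under multiplication by positive numbers, whose projection on the $\bu$ coordinates is dense. If $F$ and all its derivatives in $\bv$ vanish on $O$, then $\PP=\PP^*$.
\end{lemma}
\begin{proof}
For $\bxi=(\bu,\bv)\in O$ and every polynomial $q$, differentiation gives
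\begin{equation}\label{orth}
\E\big[q(\bG'')e^{i\bxi^{\top}\bG}\big]=\E^*\big[q(\bG'')e^{i\bxi^{\top}\bG}\big].
\end{equation}
Replace $\bxi$ by $\tau\bxi$ and let $\tau\downarrow0$. This shows that $\bG''$ has the same moments under both laws. A law whose one-dimensional marginals are determinate is determinate (Theorem 3 in \cite{Petersen}). So $\bG''$ has the same determinate law $\nu$ under $\PP$ and $\PP^*$.

Let $\psi(\boldsymbol{b})=\E[e^{i\bxi^{\top}\bG}|\bG''=\boldsymbol{b}]-\E^*[e^{i\bxi^{\top}\bG}|\bG''=\boldsymbol{b}]$, so that $|\psi|\le2$. By \eqref{orth}, the nonnegative measures $(1+\mathrm{Re}\,\psi/2)\nu$ and $(1+\mathrm{Im}\,\psi/2)\nu$ have the same moments as $\nu$. Hence $\psi=0$ $\nu$-almost everywhere. Taking the Fourier transform of $\psi\nu$ gives $F(\bu,\cdot)=0$. This holds for a dense set of $\bu$, and $F$ is continuous.
\end{proof}

\subsection{Proofs}
\begin{proof}[\bf Proof of Proposition \ref{p:crit}]
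Suppose that $|D|\le2T$ and that $H$ is filled. Let $\PP$ and $\PP^*$ be observationally equivalent.

We first identify the errors, by a variant of the arguments in \cite{Kotlarski,EW}. Fix $x_0\in V$ and $t\ge2$, and let $\delta=\sum_j\gamma_jx_0^j$. Equation \eqref{cf} at $\bx=(x_0,\dots,x_0)$ gives
$$\varphi_\delta(a+b)\varphi_{\epsilon_1}(a)\varphi_{\epsilon_t}(b)=\varphi^*_\delta(a+b)\varphi^*_{\epsilon_1}(a)\varphi^*_{\epsilon_t}(b),\qquad a,b\in\R.$$
Denote by $p_\delta$, $p_1$, and $p_t$ the ratios $\varphi/\varphi^*$. Setting $a=0$ or $b=0$ gives $p_1=p_t=1/p_\delta$ near $0$. Thus $p_1(a+b)=p_1(a)p_1(b)$ near $0$. Both means of $\epsilon_1$ are zero, so $p_1'(0)=0$. It follows that $p_1=p_t=p_\delta=1$ on an interval $(-\eta,\eta)$ on which none of the characteristic functions vanishes.

Let $U_l$ be the dense open set where $\varphi_{\epsilon_l}\varphi^*_{\epsilon_l}\ne0$. We now have $p_1(a)p_t(b)=1$ for $a\in U_1$ and $b\in U_t$ with $|a+b|<\eta$. If $a,a'\in U_1$ and $|a-a'|<\eta$, the same $b$ can be used for both, so $p_1(a)=p_1(a')$. Hence $p_1=1$ on $U_1$, and then $p_t=1$ on $U_t$. By continuity, the laws of the errors agree. Dividing \eqref{cf} by $\prod_t\varphi_{\epsilon_t}(s_t)$ for a dense set of $\bs$ and using continuity again, we obtain $\varphi_{\bG}=\varphi^*_{\bG}$ on $C(D)$.

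By Lemma \ref{l:desc}(ii), some minor of order $|D|$ of the Jacobian of $\Phi_D$ is a nonzero polynomial in $(\bs,\bx)$. The pairs which are regular for $D$ and have $\bx$ interior to $V^T$ thus form a dense open subset of $\R^T\times V^T$. Their image $O$ is open, stable under multiplication by positive numbers, and dense in $C(D)$. Its projection on $\R^H$ is dense in $C(H)$, hence in $\R^H$. Lemma \ref{l:cont} yields $\PP_{\bG}=\PP^*_{\bG}$.

For the converse, we construct a nonzero finite signed measure $\sigma$ on $\R^D$ whose Fourier transform vanishes on $C(D)$. Its total mass is zero because $\boldsymbol{0}\in C(D)$. By \eqref{cf}, its normalized positive and negative parts are then the required laws.

If $H$ is not filled, there is an open ball $B\subset\R^H$ such that $B\cup(-B)$ misses $C(H)$. A nonzero, real, even, smooth function with compact support in $B\cup(-B)$ is the Fourier transform of a real Schwartz function. Let $\sigma$ be the product of the measure with this density on $\R^H$ and the Dirac mass at the origin of $\R^{D\setminus H}$.

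If $|D|>2T$, the polynomials $m_j$, $j\in D$, in $2T$ variables are algebraically dependent. Because $\Phi_D$ is linear in $\bs$, there is a nonzero homogeneous real polynomial $q$ with $q\circ\Phi_D=0$. As in \cite{Cuesta} and in the proof of Theorem 1 in \cite{GG}, let $\sigma$ have density $q(\partial)\chi$, where $\chi$ is a smooth probability density with compact support.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:sign}]
We apply Proposition \ref{p:crit}. Let $|H|\le T$, and choose distinct nonzero $x_t\in V$ of the same sign. By Lemma \ref{l:desc}(i), no $H$-polynomial vanishes at all of them. So $\bs\mapsto\Phi_H(\bs,\bx)$ is onto and $H$ is filled.

Now let $|H|>T$ and $V\subseteq[0,\infty)$. For a generic pair, $z\mapsto\sum_ts_tx_t^z$ has at most $T-1$ real zeros by (E). Hence $\Phi_H(\bs,\bx)$ is not in the open set of vectors whose coordinates strictly alternate in sign, and $H$ is not filled. The case $V\subseteq(-\infty,0]$ follows because replacing $\bx$ by $-\bx$ multiplies $m_j$ by $(-1)^j$.
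\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:poly}]
Case (a) is contained in Theorem \ref{t:sign}. Let $0$ be interior to $V$.

\emph{Upper bounds.} We have $|R|=\lceil e/2\rceil$, and $d\in R$ if and only if $e$ is odd. In increasing order, $D\setminus R$ consists of $T-e$ singletons, then $\lfloor e/2\rfloor$ translates of $\{0,2,3\}$, and finally $\{d-1\}$ if $e$ is odd. By Lemma \ref{l:local}, it is $T$-local, hence filled.

If $V=\R$ and $e$ is odd, we must show that $d$ can be added. The set $H_0=(D\setminus R)\setminus\{d-1\}$ is $(T-1)$-local. Let $\bxi\in\R^{H_0\cup\{d-1,d\}}$ with $\xi_{d-1}\xi_d\ne0$. The point $x_T=\xi_d/\xi_{d-1}$ with the weight $s_T=\xi_{d-1}x_T^{1-d}$ matches the last two coordinates. The other $T-1$ points approximate $(\xi_j-s_Tx_T^j)_{j\in H_0}$, and their contributions to $m_{d-1}$ and $m_d$ tend to $0$. So $H_0\cup\{d-1,d\}$ is filled.

\emph{Lower bounds.} We claim that a filled alternating set $J$ has at most $T+1$ elements, and at most $T$ if $V\ne\R$.

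Suppose that $|J|=T+2$, and choose generic pairs with $|m_j|\asymp n^{-j^2}$ on $J$. By Lemma \ref{l:scales}(iv), deleting two suitable consecutive elements of $J$ leaves $T$ small exponents. They still form an alternating set, which contradicts Lemma \ref{l:scales}(iii).

Suppose that $|J|=T+1$ and $V\ne\R$. Take distinct points $y_0,\dots,y_T$ in an interval $L$ disjoint from $V\cup\{0\}$. By Lemma \ref{l:desc}(i), the vectors $(y_l^j)_{j\in J}$ form a basis, so their combinations with coefficients $c_l>0$ form an open set. One of them equals $\Phi_J(\bs,\bx)$ for a generic pair with $\bx\in V^T$. Take a $J$-polynomial $q$ which vanishes at $x_1,\dots,x_T$. By Lemma \ref{l:desc}(i), it has no other nonzero real root, so it has a constant strict sign on $L$. Then $0=\sum_ts_tq(x_t)=\sum_lc_lq(y_l)\ne0$. This proves the claim.

Now let $H\subseteq D$ be filled. Start from the alternating set $D$ and go through the elements of $D\setminus H$. Delete each one which is still present, together with its successor in the current set if there is one. The set remains alternating. We end with a filled alternating set of at least $d+1-2|D\setminus H|$ elements. By the claim, $2|D\setminus H|\ge e-1$, and $2|D\setminus H|\ge e$ if $V\ne\R$.
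\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:free}]
The three sets in the statement are $T$-local by Lemmas \ref{l:local}(iv) and \ref{l:theta}, so Proposition \ref{p:crit} gives identification. It remains to bound the size of a filled set $H$.

\emph{Step 1: signs.} Let $P$ and $Q$ be the two parity classes of $H$, with $|P|\ge|Q|$. Consider a generic pair with $|x_1|<\dots<|x_T|$, such that the signs of the $m_j$ strictly alternate along $P$ and also along $Q$. Let $w_t=s_t(\sgn x_t)^p$ for any $p\in P$. Then
$$m_j=\sum_tw_t|x_t|^j\quad\text{for }j\in P,\qquad m_j=\sum_tw_t\sgn(x_t)|x_t|^j\quad\text{for }j\in Q.$$
By (E), $(w_t)$ has at least $|P|-1$ sign changes and $(w_t\sgn x_t)$ has at least $|Q|-1$. Hence $|P|\le T$. If $|P|=T$, then $(w_t)$ alternates, so $(\sgn x_t)$ has at most $T-|Q|$ sign changes. Since $H$ is filled, there are sequences of such pairs with any prescribed orders of magnitude for the $|m_j|$.

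\emph{Step 2: $|H|\le2T-1$ for every $V$.} Otherwise $|P|=|Q|=T$, and the $x_t$ in Step 1 have the same sign. Choose $|m_j|\asymp n^{-j^2}$. Lemma \ref{l:scales}(iii) and (iv) give $2T-2\le T-1$, which is false.

From now on, $V$ is bounded, $T\ge4$, and we suppose that $|H|=2T-1$. So $|P|=T$ and $|Q|=T-1$. Rescaling $V$ multiplies each $m_j$ by a nonzero constant, so we can assume $V\subseteq[-1,1]$. Choose pairs as in Step 1 with $|m_j|\asymp n^j$, and form the clusters of Section \ref{ss:limits}. The sequence $(\sgn x_t)$ changes sign at most once, so at most one cluster contains points of both signs.

\emph{Step 3: one cluster consists of two points of opposite signs.} Let $h=\max H$. All other exponents are small by Lemma \ref{l:scales}(v). Split $H\setminus\{h\}$ into the set $S$ of its ties and the sets $Z_i=\{j\in H\setminus\{h\}:\ I_j=\{i\}\}$. We know that $|S|\le r-1$ and that $g_i=0$ on $Z_i$. By Lemma \ref{l:zeros}(i), $|Z_i|\le k_i-1$ if the points of $K_i$ have the same sign.

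If this were so for all clusters, \eqref{count} would give $|H|\le T$. Hence exactly one cluster $K_\ell$ contains both signs. Its size is $k=k_\ell\ge2$, and
\begin{equation}\label{rest}
|H\setminus Z_\ell|\le1+(r-1)+\sum_{i\ne\ell}(k_i-1)=T-k+1.
\end{equation}
Thus $|Z_\ell|\ge T+k-2\ge2k-2$. Because the sign of $x_t$ changes only once, the roots of $g_\ell$ satisfy the condition on $b$ in Lemma \ref{l:zeros}(iv). So $g_\ell$ must vanish identically on one parity.

By Lemma \ref{l:zeros}(iii) and \eqref{rest}, the class of $H$ with the other parity has at most $(T-k+1)+(k/2-1)=T-k/2$ elements. This class is therefore $Q$, and $k=2$. Moreover, $Q=H\setminus Z_\ell$ and \eqref{rest} is an equality. Since $T>2$, we also have $r\ge2$. We have shown that:
\begin{itemize}
\item[(a)] for $i\ne\ell$, $g_i$ has $k_i-1$ zeros in $Q$;
\item[(b)] $S\subseteq Q$ and $|S|=r-1$, so for each $i<r$ there is $j\in Q\setminus\{h\}$ with $I_j=\{i,i+1\}$;
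\item[(c)] $h\in Q$, and $I_h=\{r\}$ by (b) and Lemma \ref{l:scales}(ii), so $m_h=O(W_r\rho_r^h)$.
\end{itemize}

\emph{Step 4: the same analysis on $P$.} Apply Section \ref{ss:limits} to the set $P$ and the generic pairs $((w_t),(|x_t|))$, which give the same $m_j$ for $j\in P$. We mark the new objects with a prime. The clusters and the $\rho_i$ are unchanged. For $i\ne\ell$, the points of $K_i$ have the same sign, so $W_i'=W_i$ and $|g_i'|=|g_i|$.

Let $p=\max P$. By Lemma \ref{l:scales}(v), the $T-1$ elements of $P\setminus\{p\}$ are small for the new pairs. All the new points are positive, so the bound \eqref{count} is attained. Therefore:
\begin{itemize}
\item[(a$'$)] for $i\ne\ell$, $g_i$ has $k_i-1$ zeros in $P$;
\item[(b$'$)] for each $i<r$ there is $j\in P$ with $I'_j=\{i,i+1\}$;
\item[(c$'$)] $p$ is not small for the new pairs.
\end{itemize}

Suppose that $\ell\ne r$. Then $M_p'\ge W_r\rho_r^p\ge W_r\rho_r^h$. By (c), $p<h$ and $m_p=o(m_h)=o(M_p')$, which contradicts (c$'$). Hence $\ell=r$.

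For $i<r$, (a) and (a$'$) give $2(k_i-1)$ zeros of $g_i$, while Lemma \ref{l:zeros}(i) allows at most $k_i-1$. So $k_i=1$ for $i<r$, and $r=T-1\ge3$. In particular, $\ell\notin\{1,2\}$. By (b) and (b$'$), we then have $W_1\rho_1^j\asymp W_2\rho_2^j$ both for some $j\in Q$ and for some $j\in P$. These two exponents differ, so $\rho_1\asymp\rho_2$. This contradicts $\rho_1/\rho_2\to0$.
\end{proof}

\begin{proof}[\bf Proofs of the remarks]
For Remark \ref{r:count}, the point with equal coordinates identifies the errors as in the proof of Proposition \ref{p:crit}. So $F=\varphi_{\bG}-\varphi^*_{\bG}$ vanishes at $\Phi_D(\bs,\bx)$ for all $\bs$ and all $\bx\in\mathbb{S}_{\bX}$. Fix $\bs^0$ with nonzero coordinates and write $\Phi_D(\bs^0,\bx^0)=(\bu,\bv)\in\R^H\times\R^{D\setminus H}$. By Lemma \ref{l:desc}(i), the equation $\Phi_H(\bs,\bx)=\bu$ has a unique smooth solution $\bs(\bx)$ near $\bx^0$. By Lemma \ref{l:desc}(ii), $\bx\mapsto\Phi_{D\setminus H}(\bs(\bx),\bx)$ is a submersion at $\bx^0$. Its composition with $F(\bu,\cdot)$ vanishes on $\prod_tV_t$ near $\bx^0$. Rolle's theorem, applied to the real and imaginary parts one variable at a time, shows that all derivatives of this composition vanish at $\bx^0$. Composing with a local right inverse, we see that all derivatives of $F(\bu,\cdot)$ vanish at $\bv$. Lemma \ref{l:cont} applies to the set of these points $(\bu,\bv)$.

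For Remark \ref{r:comb}, $\bxi$ belongs to the open cone $O$ from the proof of Proposition \ref{p:crit}. Every line parallel to $\bxi$ therefore meets $O$. Apply Lemma \ref{l:cont} in a basis whose last vector is $\bxi$, with $\bG''=\bxi^{\top}\bG$.

Remark \ref{r:degree} follows from Lemma \ref{l:local} and Proposition \ref{p:crit}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} M.~Arellano and S.~Bonhomme.
Identifying distributional characteristics in random coefficients panel data models.
{\em Review of Economic Studies}, 79:987--1020, 2012.

\bibitem{Belisle} C.~B\'elisle, J.-C. Mass\'e, and T.~Ransford.
When is a probability measure determined by infinitely many projections?
{\em Annals of Probability}, 25:767--786, 1997.

\bibitem{Blekherman} G.~Blekherman.
Typical real ranks of binary forms.
{\em Foundations of Computational Mathematics}, 15:793--798, 2015.

\bibitem{BS} G.~Blekherman and R.~Sinn.
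Real rank with respect to varieties.
{\em Linear Algebra and its Applications}, 505:344--360, 2016.

\bibitem{BP} I.~Botosaru and J.~L. Powell.
Moments of random coefficients in short panels.
Preprint arXiv:2608.31085, 2026.

\bibitem{CR} A.~Causa and R.~Re.
On the maximum rank of a real binary form.
{\em Annali di Matematica Pura ed Applicata}, 190:55--59, 2011.

\bibitem{CO} P.~Comon and G.~Ottaviani.
On the typical rank of real binary forms.
{\em Linear and Multilinear Algebra}, 60:657--667, 2012.

\bibitem{Cuesta} J.~A. Cuesta-Albertos, R.~Fraiman, and T.~Ransford.
A sharp form of the Cram\'er--Wold theorem.
{\em Journal of Theoretical Probability}, 20:201--209, 2007.

\bibitem{EW} K.~Evdokimov and H.~White.
Some extensions of a lemma of Kotlarski.
{\em Econometric Theory}, 28:925--932, 2012.

\bibitem{GG} C.~Gaillac and E.~Gautier.
Nonparametric classes for identification in random coefficients models when regressors have limited variation.
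Preprint arXiv:2105.11720, 2021.

\bibitem{GP} B.~S. Graham and J.~L. Powell.
Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models.
{\em Econometrica}, 80:2105--2152, 2012.

\bibitem{Hagedorn} T.~R. Hagedorn.
Zeros of a real linear recurrence of degree $n\ge4$.
{\em C. R. Math. Rep. Acad. Sci. Canada}, 27, 2005.

\bibitem{HH} P.~Hermann and H.~Holzmann.
Bounded support in linear random coefficient models: identification and variable selection.
Preprint arXiv:2107.03245, version of June 2023.

\bibitem{Kotlarski} I.~Kotlarski.
On characterizing the gamma and the normal distribution.
{\em Pacific Journal of Mathematics}, 20:69--76, 1967.

\bibitem{Kulpa} W.~Kulpa.
The Poincar\'e--Miranda theorem.
{\em American Mathematical Monthly}, 104:545--550, 1997.

\bibitem{Masten} M.~A. Masten.
Random coefficients on endogenous variables in simultaneous equations models.
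{\em Review of Economic Studies}, 85:1193--1250, 2018.

\bibitem{Petersen} L.~C. Petersen.
On the relation between the multidimensional moment problem and the one-dimensional moment problem.
{\em Mathematica Scandinavica}, 51:361--366, 1982.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}.
{\em Problems and theorems in analysis II}.
Springer, 1976.

\bibitem{Smiley} M.~F. Smiley.
On the zeros of a cubic recurrence.
{\em American Mathematical Monthly}, 63:171--172, 1956.

\end{thebibliography}
\end{document}
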